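\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}

\title{Hard to beat Prony:\\ Algebraic and sketching lower bounds\\ for generic sparsifying transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an orthogonal matrix $A\in\R^{n\times n}$ may be preprocessed at no cost, after which we must compute $Ax$ under the promise that it is $s$-sparse.
Prony's method does this with $O(sn)$ arithmetic operations and equality tests.
We prove that for almost every $A$ and $10\leq s\leq cn$, this is optimal among algorithms that use exact arithmetic, equality tests, and at most $s$ order comparisons.
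In fact, regardless of the size of its table, a randomized algorithm of this kind that reads $csn$ stored numbers finds the support of a random signal with probability at most $2^{-s}$.
For deterministic algorithms without order comparisons, the optimal number of reads is $(1+o(1))sn$ when $s\to\infty$ and $s=o(n)$.
We also treat algorithms that compute freely, but only see a sketch of $A$ chosen independently of $x$, as in the sampling step of the Kerdock transform of Fuchs et al.
Such a sketch needs $\Omega(sn\log(n/s))$ bits to reveal the support, and $\Omega(\epsilon^{-2}n\log n)$ bits to locate one entry of size $\epsilon\leq1/4$ above entrywise noise of order $\sqrt{(\log n)/n}$.
\end{abstract}

\section{Introduction}

A promise that the output is sparse can make a linear transform much cheaper to apply.
The best-known case is the discrete Fourier transform, for which an $s$-sparse output can be found in time that is linear in $s$ up to logarithmic factors~\cite{HIKP}.
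A transform that is learned from data has no such structure, and it is natural to ask how much of the savings can be recovered by preprocessing.

Fuchs, Gross, Krahmer, Kueng, and Mixon~\cite{FGKKM} posed this question for an arbitrary matrix $A$.
They tabulate the images under $A$ of a Kerdock design, and they locate the large entries of $Ax$ from a random sample of this table.
For an orthogonal $n\times n$ matrix $A$ and a unit vector $x$ with $Ax$ nearly $s$-sparse, they obtain all entries of size at least $\epsilon$ in $O(sn+\epsilon^{-2}n\log n)$ operations.
When $Ax$ is exactly sparse, one may instead store $\Phi A$ for a compressed sensing matrix $\Phi$, as Iwen and Spencer~\cite{IS} do for matrix products.
With Prony's method as the decoder, this takes $O(sn)$ operations; see Proposition~\ref{prop.prony}.
Both methods spend at least $n$ operations per nonzero entry, and we ask whether this is necessary.

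If $A$ is allowed to be singular, the answer is classical.
When $A$ has only $s$ nonzero rows, every $x$ satisfies the promise, and multiplying by a generic $s\times n$ matrix takes $\Omega(sn)$ operations even after preprocessing~\cite{Winograd}.
The proof compares transcendence degrees; see Chapter~5 of~\cite{BCS}.
The same proof applies when one wants $s$ exact entries of a product that is only nearly sparse.
In a similar spirit, Bennett, Gajulapalli, Golovnev, and Warton~\cite{BGGW} reduce rectangular matrix multiplication to output-sparse matrix multiplication.

For an orthogonal matrix and an exactly sparse product, this reasoning breaks down.
The promise now confines $x$ to a union of $s$-dimensional subspaces.
Once the support of $Ax$ is known, the nonzero entries are obtained by applying a stored $s\times s$ matrix to $s$ coordinates of $x$.
For generic $A$, a proposed support can also be checked in $O(s^2)$ operations using $s$ more coordinates.
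Thus, no argument that examines one support at a time can give more than $\Omega(s^2)$.
Transcendence degree has been used to bound the cost of testing membership in an algebraic set, even for randomized algorithms~\cite{BKL}, but our algorithms never have to test the promise.
Lower bounds from compressed sensing~\cite{DIPW} count measurements, and these are only of order $s\log(n/s)$.
We are not aware of an earlier bound of order $sn$ for the following problem.

\subsection{Our approach}

\begin{problem}
\label{prob.support}
Given an orthogonal $A\in\R^{n\times n}$ and $s\in\mathbb{N}$, preprocess $A$ so that for any $x$ with $|\operatorname{supp}(Ax)|=s$, one may find $\operatorname{supp}(Ax)$ while reading as little stored data as possible.
\end{problem}

In our main model, preprocessing produces a table of real numbers of any size.
The algorithm reads $T$ of them, performs exact arithmetic and equality tests for free, and makes at most $a$ order comparisons.
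The outcomes of its tests decide what it reads next.
We prove that for almost every $A$, the probability of success on a Gaussian signal with uniformly random support is at most
\begin{equation}
\label{eq.main}
2^a\Big(\frac{10^5}{\gamma^3}\cdot\frac{T+s^2}{sn}\Big)^{(1-\gamma)s}
\end{equation}
whenever $0<\gamma\leq1/2$ and $s\geq5/\gamma$; see Theorem~\ref{thm.main}.
Hence, for $a\leq s$ and $10\leq s\leq cn$, Prony's method is optimal up to a constant factor, and finding the support costs on the order of $n/s$ times more than computing the values on it.
The input distribution is the Bernoulli--Gaussian model of~\cite{FGKKM}, conditioned on the size of the support.
For deterministic algorithms with $a=0$, Theorem~\ref{thm.det} places the optimal $T$ between $(s-2)(n-2s)$ and $(s+1)n$.

The proof of~\eqref{eq.main} has three steps:
\begin{itemize}
\item[(i)]
Any $T$ stored numbers determine a space of skew-symmetric matrices of dimension at most $T$, and this space controls which supports they can tell apart.
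\item[(ii)]
If $T$ is a small multiple of $sn$, then all but an exponentially small fraction of supports $S$ contain a small set $R$ that these numbers cannot tell apart from $S$.
\item[(iii)]
Although the algorithm chooses its reads adaptively, its run on $S$ can be replayed from such an $R$.
There are too few small sets to account for all supports.
\end{itemize}

Some limit on order comparisons is necessary, as we explain after Theorem~\ref{thm.main}.
This limit excludes the algorithm of~\cite{FGKKM}, which computes many medians.
For this reason, we also consider a second model, in which computation is unrestricted, but the algorithm sees only $b$ bits about $A$ that were selected independently of $x$.
Theorem~\ref{thm.bits} gives $b=\Omega(sn\log(n/s))$ for Problem~\ref{prob.support}.
It also shows that when the table has $O(\log n)$-bit entries, no other design or estimator can reduce the sample size in~\cite{FGKKM} by more than a logarithmic factor.
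We do not prove a lower bound for general word-RAM algorithms, which may form addresses from the digits of $x$.

\subsection{Outline}

Section~\ref{sec.trees} defines the algebraic model, carries out step (i), and settles the deterministic case.
Section~\ref{sec.random} carries out steps (ii) and (iii).
Finally, Section~\ref{sec.bits} treats finite-precision sketches.

\section{Computation trees and skew-symmetric matrices}
\label{sec.trees}

For $S\subseteq[n]$, let $\R^S$ denote the vectors in $\R^n$ that are supported in $S$, and let $w_S$ denote the projection of $w$ onto $\R^S$.
Throughout, we put $B:=A^\top$ and $V_S:=B\R^S$, so that $\operatorname{supp}(Ax)\subseteq S$ precisely when $x\in V_S$.
We say $A\in\operatorname{O}(n)$ is \textbf{generic} if its entries generate a field of transcendence degree $\binom{n}{2}=\dim\operatorname{O}(n)$ over $\mathbb{Q}$.
There are only countably many rational polynomials, and so Haar-almost every $A$ is generic.

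A \textbf{$(T,a)$-tree} is a finite binary tree with the following data.
Each internal node carries a polynomial $f\in\R[x_1,\ldots,x_n]$ and branches either on whether $f(x)=0$ (an equality test) or on whether $f(x)>0$ (an order comparison).
Each leaf outputs a subset of $[n]$ of size at most $s$.
Every path from the root has at most $a$ order comparisons, and the coefficients along the path generate a field of transcendence degree at most $T$ over $\mathbb{Q}$.
The tree may depend on $A$ in any way.
A randomized algorithm is a probability distribution over such trees.

Consider a program of bounded runtime that uses rational constants, the operations $+,-,\times,\div$, and tests, and whose addresses are determined by the outcomes of earlier tests.
Each intermediate value has the form $p(x)/q(x)$, and a test of this value is a test of $p(x)q(x)$.
If the program reads at most $T$ stored numbers and makes at most $a$ order comparisons, then it unrolls to a $(T,a)$-tree.
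Each operation touches at most two stored numbers, so a lower bound on $T$ also bounds the runtime.
Our benchmark is the following standard fact; see Section~7.1 of~\cite{FS} for an account of Prony's method.

\begin{proposition}
\label{prop.prony}
For every $A\in\R^{n\times n}$, there is a table of $2sn$ numbers from which any $s$-sparse product $Ax$ can be computed with $O(sn)$ arithmetic operations and equality tests.
\end{proposition}

\begin{proof}
Store $\Phi A$, where $\Phi_{tj}:=j^t$ for $0\leq t<2s$ and $j\in[n]$.
From $\Phi Ax$, the Berlekamp--Massey algorithm~\cite{Massey} finds $\prod_{j\in\operatorname{supp}(Ax)}(z-j)$ in $O(s^2)$ operations.
Evaluate this polynomial on $[n]$ to get the support, and solve a Vandermonde system to get the values.
\end{proof}

Next, we describe what $T$ numbers can distinguish.
Write $w\wedge v:=wv^\top-vw^\top$, and for subspaces $E,F\subseteq\R^n$, let $E\wedge F$ denote the span of all $w\wedge v$ with $w\in E$ and $v\in F$.
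Given a subspace $W$ of the space $\mathfrak{so}(n)$ of real skew-symmetric matrices, define
\begin{equation}
\label{eq.kappa}
\kappa_W(S)
:=\min_{v\in\R^S}\dim\{w\in\R^n:w_S=0,\ w\wedge v\in W\}.
\end{equation}
The minimum is attained on a nonempty Zariski-open subset of $\R^S$.

\begin{lemma}
\label{lem.tangent}
Suppose $A$ is generic and $K\subseteq\R$ is a field of transcendence degree at most $T$ over $\mathbb{Q}$.
Then there is a subspace $W\subseteq\mathfrak{so}(n)$ with $\dim W\leq T$ and the following property:
If $R\subseteq S$ and $\kappa_W(R)\leq\kappa_W(S)$, then every polynomial over $K$ that vanishes on $V_R$ also vanishes on $V_S$.
\end{lemma}

\begin{proof}
We first deform $B$ in a way that $K$ cannot detect.
Among the entries of $B$, select a transcendence basis $\tau\in\R^d$ for $K(B)$ over $K$.
Genericity gives $d\geq\binom{n}{2}-T$.
Write $K(B)=K(\tau)(\theta_0)$, and let $P(\tau,\cdot)$ be the minimal polynomial of $\theta_0$ over $K(\tau)$.
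Since $\theta_0$ is a simple root, there is a real-analytic function $\theta$ on a ball $U$ about $\tau$ such that $\theta(\tau)=\theta_0$ and $P(t,\theta(t))=0$.
Since $\tau$ is algebraically independent over $K$ and $P$ is irreducible, evaluation at $t=\tau$ is an isomorphism from the function field $L:=K(t)(\theta(t))$ onto $K(B)$.
Implicit differentiation shows that $L$ is closed under partial derivatives.

Let $B(t)$ be the matrix over $L$ that corresponds to $B$, and shrink $U$ so that $B(t)$ is analytic on $U$.
Every polynomial relation over $K$ among the entries of $B$ also holds for $B(t)$.
In particular, $B(t)$ is orthogonal.
The coordinates of $t$ appear among the entries of $B(t)$, and so the matrices $B^\top\partial_iB(\tau)$ span a $d$-dimensional subspace $\mathfrak{t}\subseteq\mathfrak{so}(n)$.
Let $W$ be the orthogonal complement of $\mathfrak{t}$ in $\mathfrak{so}(n)$.
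Then $\dim W\leq T$.

Define $\Psi_S\colon U\times\R^S\to\R^n$ by $\Psi_S(t,v):=B(t)v$.
Its differential at $(\tau,v)$ has image $B(\mathfrak{t}v+\R^S)$.
Since $\langle M,w\wedge v\rangle=2w^\top Mv$ for $M\in\mathfrak{so}(n)$, the orthogonal complement of $\mathfrak{t}v+\R^S$ is the space in~\eqref{eq.kappa}.
Thus, the largest rank of $\Psi_S$ on $\{\tau\}\times\R^S$ is $n-\kappa_W(S)$.
The rank is no larger elsewhere.
Indeed, each minor of the differential is a polynomial in $v$ with coefficients in $L$, and a member of $L$ that vanishes at $\tau$ is zero.

Now take $R\subseteq S$ with $\kappa_W(R)\leq\kappa_W(S)$, and select $v_0\in\R^R$ that attains $\kappa_W(R)$.
Since $\Psi_R$ is a restriction of $\Psi_S$, both maps have rank $n-\kappa_W(S)$ at $(\tau,v_0)$, and $\Psi_S$ has constant rank nearby.
By the constant rank theorem, $\Psi_S$ maps a neighborhood of $(\tau,v_0)$ onto a submanifold of this dimension, and the image of $\Psi_R$ contains a neighborhood of $Bv_0$ in this submanifold.
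Suppose $f\in K[x_1,\ldots,x_n]$ vanishes on $V_R$.
This amounts to a list of polynomial relations over $K$ among the entries of $B$, and so $f\circ\Psi_R=0$.
It follows that $f\circ\Psi_S$ vanishes near $(\tau,v_0)$.
Then $f$ vanishes on an open subset of $V_S$, and hence on all of $V_S$.
\end{proof}

Given a $(T,0)$-tree, let $\pi(S)$ denote the path that takes the branch $f=0$ precisely when $f$ vanishes on all of $V_S$.
Almost every $x\in V_S$ follows $\pi(S)$.

Our results also hold if inputs are normalized as in~\cite{FGKKM}.
In that case, one defines $\pi(S)$ for $|S|\geq2$ using the unit sphere of $V_S$.
A polynomial vanishes on this sphere precisely when its even and odd parts, homogenized with powers of $\|x\|_2^2$, vanish on $V_S$, and so Lemma~\ref{lem.tangent} still applies.

\begin{theorem}
\label{thm.det}
Suppose $A$ is generic and $3\leq s<n/2$.
The least $T$ for which some $(T,0)$-tree outputs $\operatorname{supp}(Ax)$ whenever $|\operatorname{supp}(Ax)|=s$ satisfies
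\[
(s-2)(n-2s)\leq T\leq(s+1)n.
\]
\end{theorem}

\begin{proof}
For the upper bound, let $\Phi$ consist of the first $s$ rows of the matrix in Proposition~\ref{prop.prony}, and read $\Phi A$.
Each $s$-set supports exactly one solution $v$ of $\Phi v=\Phi Ax$, and $Ax$ is among these candidates.
Use equality tests to find a positive integer $z\leq n\binom{n}{s}^2$ such that $\sum_jz^jv_j$ takes distinct values on distinct candidates.
Reading the stored row $(z,z^2,\ldots,z^n)A$ then identifies $Ax$.
(This uses many operations, but only $(s+1)n$ reads.)

For the lower bound, apply Lemma~\ref{lem.tangent} to the field generated by the coefficients along $\pi([n])$.
Suppose some $(s-1)$-set $R$ has $\kappa_W(R)=0$.
Then no nonzero polynomial over this field vanishes on $V_R$, and so $\pi(S)=\pi([n])$ for every $S\supseteq R$.
This sends distinct supports to the same leaf, which is impossible.
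Therefore:
\begin{itemize}
\item[($*$)]
For every $(s-1)$-set $R$ and every $v\in\R^R$, there is a unit vector $w$ such that $w_R=0$ and $w\wedge v\in W$.
\end{itemize}
Property ($*$) is preserved under $W\mapsto\Lambda W\Lambda$ for invertible diagonal $\Lambda$, and by compactness, it is preserved under limits of subspaces.
Take $\Lambda_{ii}:=z^{2^i}$ and let $z\to0$.
Distinct pairs $\{i,j\}$ are scaled by distinct powers of $z$.
Using an echelon basis for $W$, we see that the limit is spanned by $\dim W$ matrices of the form $e_i\wedge e_j$.
View these as the edges of a graph on $[n]$.
Applying ($*$) to the indicator vector of $R$ shows that any $s-1$ vertices have a common neighbor.

Graphs of this kind were studied by Erd\H{o}s and Moser~\cite{EM}, and a simple estimate suffices here.
Any two vertices have at least $s-2$ common neighbors, since otherwise they and all of their common neighbors would fit in one $(s-1)$-set.
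We may assume $T<sn$, and then some vertex has a neighborhood $\Gamma$ of size less than $2s$.
Every vertex outside $\Gamma$ has at least $s-2$ neighbors in $\Gamma$, which accounts for at least $(s-2)(n-2s)$ edges.
\end{proof}

\section{Replaying a random support from a small subset}
\label{sec.random}

The proof of Theorem~\ref{thm.det} only produces a few supports on which the algorithm fails.
To handle randomized algorithms, we need a statement about nearly all supports.
In the following proof, the choice of $H$ is modeled on the density-restoring argument of G\"o\"os, Lovett, Meka, Watson, and Zuckerman~\cite{GLMWZ}, with dimension in place of entropy.
The closure property~\eqref{eq.closed} is of the kind that arises from Wong sequences~\cite{IKQS}.

\begin{lemma}
\label{lem.small}
Consider a subspace $W\subseteq\mathfrak{so}(n)$ with $\dim W\leq T$ and an integer $1\leq k\leq s/3$.
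There is a set $H\subseteq[n]$ with $|H|\leq4Ts^2/k^3$ such that every $s$-set $S$ with $|S\setminus H|\geq2k$ contains a set $R$ with
\[
|R|\leq3k,
\qquad
\kappa_W(R)\leq\kappa_W(S).
\]
\end{lemma}

\begin{proof}
We will use the following observation twice.
If $\mathcal{X}$ is a space of matrices with $k$ columns, then
\begin{equation}
\label{eq.slice}
\dim\{w:wv^\top\in\mathcal{X}\}\leq\frac{\dim\mathcal{X}}{k}
\end{equation}
for all $v$ in a nonempty Zariski-open subset of $\R^k$.
Indeed, the condition is Zariski-open, and it holds for some standard basis vector because matrices supported on different columns are linearly independent.

\medskip
\noindent
\textit{The exceptional set.}
For $J\subseteq[n]$, put
\[
\mathcal{A}(J):=W\cap(\R^J\wedge\R^n),
\qquad
\mathcal{B}(J):=W\cap(\R^J\wedge\R^J).
\]
Put $\lambda:=k^3/(2s^2)$, and let $H$ be a maximal set with $\dim\mathcal{A}(H)+\dim\mathcal{B}(H)\geq\lambda|H|$.
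Then $|H|\leq2T/\lambda=4Ts^2/k^3$.
Fix an $s$-set $S$ with $|S\setminus H|\geq2k$.
Both $\mathcal{A}$ and $\mathcal{B}$ are monotone, and so the maximality of $H$ gives
\begin{equation}
\label{eq.increments}
\dim\mathcal{A}(H\cup S)-\dim\mathcal{A}(H)\leq\lambda s,
\qquad
\dim\mathcal{B}(H\cup S)-\dim\mathcal{B}(H)\leq\lambda s.
\end{equation}
Select disjoint $k$-sets $F_1,F_2\subseteq S\setminus H$, and put
\[
Y:=[n]\setminus H,
\qquad
F:=F_1\cup F_2,
\qquad
D:=S\setminus F,
\qquad
E:=\R^{[n]\setminus F}.
\]
Let $\Omega\subseteq\R^S$ be the nonempty Zariski-open set on which $\kappa_W(S)$ is attained.

\medskip
\noindent
\textit{A small subspace.}
Let $\mathcal{X}_1$ be the space of $Y\times F_1$ submatrices of members of $\mathcal{A}(H\cup S)$.
This submatrix vanishes on $\mathcal{A}(H)$, and so $\dim\mathcal{X}_1\leq\lambda s$ by~\eqref{eq.increments}.
By~\eqref{eq.slice}, we may select $v_1\in\R^{F_1}$ such that $v_1+\R^{F_2\cup D}$ meets $\Omega$ and
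\[
N_1:=\{y\in\R^Y:yv_1^\top\in\mathcal{X}_1\}
\]
has dimension at most $\lambda s/k$.
Next, put
\[
\mathcal{C}:=W\cap\big(\R^{H\cup S}\wedge\R^{H\cup S}+N_1\wedge\R^S\big).
\]
This contains $\mathcal{B}(H\cup S)$ as a subspace of codimension at most $s\dim N_1$.
Let $\mathcal{X}_2$ be the space of $[n]\times F_2$ submatrices of members of $\mathcal{C}$.
This submatrix vanishes on $\mathcal{B}(H)$, and so
\[
\dim\mathcal{X}_2\leq\lambda s+\frac{\lambda s^2}{k}\leq\frac{2\lambda s^2}{k}=k^2.
\]
By~\eqref{eq.slice} again, we may select $v_2\in\R^{F_2}$ such that $v_1+v_2+\R^D$ meets $\Omega$ and
\[
N:=\{w\in E:w_Y\in N_1,\ wv_2^\top\in\mathcal{X}_2\}
\]
has dimension at most $k$.
Put $v:=v_1+v_2$.
We claim that
\begin{equation}
\label{eq.closed}
w\in E
\quad\text{and}\quad
w\wedge v\in W+N\wedge\R^D
\qquad\Longrightarrow\qquad
w\in N.
\end{equation}
To see this, suppose $M:=w\wedge v+\sum_{i\in D}w^{(i)}\wedge e_i$ belongs to $W$, where each $w^{(i)}\in N$.
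Then $M\in\mathcal{A}(H\cup S)$.
Since $w$, $w^{(i)}$, and $e_i$ all vanish on $F$, the $[n]\times F$ submatrix of $M$ agrees with that of $wv^\top$.
The $Y\times F_1$ submatrix then gives $w_Y\in N_1$.
Splitting $w$ and each $w^{(i)}$ into their parts on $H$ and $Y$ now shows that $M\in\mathcal{C}$.
The $[n]\times F_2$ submatrix then gives $wv_2^\top\in\mathcal{X}_2$, which proves~\eqref{eq.closed}.

\medskip
\noindent
\textit{The set $R$.}
Put $W':=W+N\wedge(\R v+\R^D)$.
For $u\in\R^D$, the map $w\mapsto w\wedge(v+u)$ induces a linear map $E/N\to\mathfrak{so}(n)/W'$ that depends affinely on $u$.
This map is injective at $u=0$.
Indeed, if $w\wedge v\in W'$, then $(w-w')\wedge v\in W+N\wedge\R^D$ for some $w'\in N$, and~\eqref{eq.closed} gives $w\in N$.
A maximal minor therefore supplies a polynomial $p$ with $p(0)\neq0$ such that
\begin{equation}
\label{eq.trapped}
p(u)\neq0
\qquad\Longrightarrow\qquad
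\{w\in E:w\wedge(v+u)\in W\}\subseteq N.
\end{equation}

Now consider the following linear system in the unknown $w\in N$:
\[
w_i=0\quad(i\in D),
\qquad
w\wedge(v+u)=0\quad\text{in }\mathfrak{so}(n)/W.
\]
For some $u$, we have $v+u\in\Omega$, and then the solution space has dimension at most $\kappa_W(S)$.
Thus, the coefficient matrix has a minor $q(u)$ that is not identically zero and whose order $\rho$ satisfies $\dim N-\kappa_W(S)\leq\rho\leq k$.
(The empty minor equals $1$.)
If this minor uses $\rho_1$ of the equations $w_i=0$, then $\deg q\leq\rho-\rho_1$.
Let $D_0\subseteq D$ consist of these $\rho_1$ indices, together with the indices of the variables in one monomial of $q$.
Then $|D_0|\leq k$, and neither $p$ nor $q$ vanishes identically on $\R^{D_0}$.

Put $R:=F\cup D_0$, and select $u\in\R^{D_0}$ with $p(u)q(u)\neq0$.
Then $v+u\in\R^R$.
By~\eqref{eq.trapped}, every $w$ with $w_R=0$ and $w\wedge(v+u)\in W$ belongs to $N$, and it satisfies the $\rho$ independent equations used in our minor.
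Therefore, $\kappa_W(R)\leq\dim N-\rho\leq\kappa_W(S)$.
\end{proof}

We are ready for the main result.
The union bound at the end of its proof is the one used for sample compression schemes~\cite{LW}.

\begin{theorem}
\label{thm.main}
Suppose $A$ is generic, $0<\gamma\leq1/2$, and $5/\gamma\leq s\leq n$.
Draw an $s$-set $S\subseteq[n]$ uniformly, draw $v$ from any distribution with a density on $\R^S$, and put $x:=A^\top v$.
Then every $(T,a)$-tree, and hence every distribution over such trees, outputs $S$ with probability at most
\[
2^a\Big(\frac{10^5}{\gamma^3}\cdot\frac{T+s^2}{sn}\Big)^{(1-\gamma)s}.
\]
In particular, there is an absolute constant $c>0$ such that this probability is at most $2^{-s}$ whenever $10\leq s\leq cn$, $a\leq s$, and $T\leq csn$.
\end{theorem}

\begin{proof}
For each $\omega\in\{0,1\}^a$, form a $(T,0)$-tree by forcing the $i$th order comparison on each path to have outcome $\omega_i$.
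Whenever the original tree succeeds, so does one of these $2^a$ trees.
We may therefore assume $a=0$.
In this case, the output is almost surely the label at the end of $\pi(S)$.

Put $k:=\lfloor\gamma s/5\rfloor\geq\gamma s/10$.
For each $3k$-set $R\subseteq[n]$, let $K_R$ be the field generated by the coefficients along $\pi(R)$.
Apply Lemma~\ref{lem.tangent} to $K_R$, and apply Lemma~\ref{lem.small} to the resulting subspace.
Let $H_R$ be the union of the resulting exceptional set with the label at the end of $\pi(R)$.
Then
\[
|H_R|
\leq\frac{4Ts^2}{k^3}+s
\leq h:=\frac{4000}{\gamma^3}\cdot\frac{T+s^2}{s}.
\]

We claim that if $\pi(S)$ ends with the label $S$, then some $3k$-set $R\subseteq S$ satisfies $|S\setminus H_R|<2k$.
Select a $3k$-set $R\subseteq S$ for which $\pi(R)$ shares the longest initial segment with $\pi(S)$.
If the two paths coincide, then $S\subseteq H_R$, and we are done.
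Otherwise, they part at some node.
Suppose $|S\setminus H_R|\geq2k$.
By Lemmas~\ref{lem.tangent} and~\ref{lem.small}, there is $R'\subseteq S$ with $|R'|\leq3k$ such that the same polynomials over $K_R$ vanish on $V_{R'}$ and $V_S$.
This remains true after enlarging $R'$ within $S$ to have size $3k$.
All tests on $\pi(S)$ up to and including the parting node lie on $\pi(R)$, and so they have coefficients in $K_R$.
Hence, $\pi(R')$ follows $\pi(S)$ past this node.
This contradicts the choice of $R$ and proves the claim.

Now draw $S=\{j_1,\ldots,j_s\}$ by sampling in order without replacement.
By the claim, success almost surely requires disjoint sets $P,Q\subseteq[s]$ of sizes $3k$ and $s-5k$ such that $j_q\in H_R$ for every $q\in Q$, where $R=\{j_p:p\in P\}$.
There are at most $3^s$ choices of $(P,Q)$.
For each choice, after conditioning on $R$, this event has probability at most
\[
\Big(\frac{h}{n-3k}\Big)^{s-5k}
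\leq\Big(\frac{2h}{n}\Big)^{s-5k}.
\]
We may assume $2h\leq n$, since otherwise the desired bound is trivial.
Considering $s-5k\geq(1-\gamma)s\geq s/2$, the probability of success is at most
\[
3^s\Big(\frac{2h}{n}\Big)^{(1-\gamma)s}
\leq\Big(\frac{18h}{n}\Big)^{(1-\gamma)s},
\]
which implies the result.
For the final statement, take $\gamma=1/2$.
\end{proof}

The exponent in Theorem~\ref{thm.main} is nearly optimal.
Fix an integer $2s\leq m\leq n$, and bet that $S\subseteq[m]$.
In this event, $Ax$ is a linear function of $m$ suitable coordinates of $x$, and so Prony's method needs only $T=2sm$ stored numbers.
The bet succeeds with probability at least $(m/(2n))^s=(T/(4sn))^s$.

The limit on order comparisons cannot be dropped, even if every operation is counted.
For generic $A$ and $2s\leq n$, the first $2s$ coordinates of $x$ determine $S$, and each $V_S$ projects onto an intersection of $s$ hyperplanes in $\R^{2s}$.
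Meiser's point location algorithm~\cite{Meiser} for this arrangement finds $S$ with $s^{O(1)}\log n$ operations and comparisons, using a table of size $n^{s^{O(1)}}$.
On the other hand, Theorem~\ref{thm.main} shows that for $10\leq s\leq n^{1-\Omega(1)}$, saving a factor of $n^{\Omega(1)}$ over Prony's method with constant success probability requires $\Omega(s\log n)$ order comparisons.

\section{Finite-precision sketches}
\label{sec.bits}

In this section, we allow unlimited computation, but the data about $A$ must be selected before $x$ is seen.
Indyk and Wagner~\cite{IW} proved a lower bound of $\Omega(\epsilon^{-2}n\log n)$ bits for nearest neighbor sketches of general point sets with polynomially small failure probability.
We need bounds for orthogonal matrices and constant success probability.
Our proof uses strong data processing, in the manner of Hadar, Liu, Polyanskiy, and Shayevitz~\cite{HLPS}, along with two known inequalities.
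Let $\sigma$ be the uniform probability measure on $S^{n-1}$, let $\nu$ be the Haar probability measure on $\operatorname{SO}(n)$, and let $\operatorname{KL}$ denote relative entropy in natural units.

\begin{proposition}
\label{prop.entropy}
Suppose $n\geq3$.
\begin{itemize}
\item[(a)]
Consider finitely many unit vectors $u_i$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^\top=I$.
Suppose the law $\mu$ of $B$ has a bounded density with respect to $\nu$, and let $\mu_i$ be the law of $Bu_i$.
Then $\sum_ic_i\operatorname{KL}(\mu_i\|\sigma)\leq2\operatorname{KL}(\mu\|\nu)$.
\item[(b)]
For every probability measure $\mu$ on $S^{n-1}$, there is a coupling of $y\sim\mu$ and $y'\sim\sigma$ with $\mathbb{E}\|y-y'\|_2^2\leq\frac{2}{n-2}\operatorname{KL}(\mu\|\sigma)$.
\end{itemize}
\end{proposition}

For (a), Theorem~6 and Proposition~9 of~\cite{BCLM} give $\int\prod_if_i(Bu_i)^{c_i/2}d\nu\leq\prod_i(\int f_id\sigma)^{c_i/2}$ for nonnegative $f_i$.
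Take $f_i:=d\mu_i/d\sigma$, and apply $\int G\,d\mu\leq\operatorname{KL}(\mu\|\nu)+\log\int e^Gd\nu$ with $G(B):=\sum_i\frac{c_i}{2}\log f_i(Bu_i)$.
Part (b) is the transportation inequality of Otto and Villani~\cite{OV} for a manifold of Ricci curvature $n-2$.

\begin{theorem}
\label{thm.bits}
Suppose $n\geq3$, draw $A\sim\nu$, draw $v$ independently as below, and put $x:=A^\top v$.
Let $M$ be a $b$-bit string determined by $A$ and a random seed that is independent of $(A,v)$.
Consider any measurable decoder that sees $M$, $x$, and the seed.
\begin{itemize}
\item[(a)]
Let $v$ be uniform among the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$.
If the decoder finds $\operatorname{supp}(v)$ with probability $p$, then
\[
b\geq\frac{n}{2}\Big(p\log_2\binom{n}{s}-1\Big).
\]
\item[(b)]
Let $v:=2\epsilon e_j+g$, where $\epsilon>0$, $j$ is uniform in $[n]$, and $g\sim\mathcal{N}(0,I/n)$ is independent of $j$.
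If the decoder finds $j$ with probability $p$, then
\[
b\geq\frac{n-2}{8\epsilon^2}\big(p\log_2n-1\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix a seed for which the probability of success is at least $p$.
Let $\mu^M$ denote the conditional law of $B$ given $M$, and for a unit vector $u$, let $\mu^M_u$ denote that of $Bu$.
Then $\mathbb{E}\operatorname{KL}(\mu^M\|\nu)=I(M;A)\leq b\log2$.
If $u$ is a finitely supported random unit vector that is independent of $A$ and satisfies $\mathbb{E}uu^\top=I/n$, then Proposition~\ref{prop.entropy}(a) gives
\begin{equation}
\label{eq.average}
\mathbb{E}\operatorname{KL}(\mu^M_u\|\sigma)\leq\frac{2b\log2}{n}.
\end{equation}

For (a), note that $v$ is independent of $x$, and $v$ is also independent of $M$.
Thus,
\[
I(v;M,x)
=I(v;M\mid x)
\leq I(v,x;M)
=I(x;M\mid v)
=\mathbb{E}\operatorname{KL}(\mu^M_v\|\sigma).
\]
The result follows from~\eqref{eq.average} and Fano's inequality.

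For (b), we have $x=2\epsilon Be_j+g'$, where $g':=Bg\sim\mathcal{N}(0,I/n)$ is independent of $(A,j)$.
The same reasoning gives $I(j;M,x)\leq I(x;M\mid j)$.
Gaussians with covariance $I/n$ and means $2\epsilon y$ and $2\epsilon y'$ have relative entropy $2\epsilon^2n\|y-y'\|_2^2$.
By the joint convexity of relative entropy, Proposition~\ref{prop.entropy}(b), and~\eqref{eq.average},
\[
I(x;M\mid j)
\leq\frac{4\epsilon^2n}{n-2}\,\mathbb{E}\operatorname{KL}(\mu^M_{e_j}\|\sigma)
\leq\frac{8\epsilon^2b\log2}{n-2}.
\]
The result again follows from Fano's inequality.
\end{proof}

To compare with~\cite{FGKKM}, suppose $6\sqrt{(\log n)/n}\leq\epsilon\leq1/4$.
With probability $1-o(1)$, the signal in (b) satisfies $\|g\|_\infty\leq\epsilon/3$ and $0.9\leq\|v\|_2\leq1.2$.
After normalization, it has one entry of size at least $\epsilon$, and all others have size at most $\epsilon/2$.
The Kerdock algorithm locates the large entry from $O(\epsilon^{-2}\log n)$ tabulated vectors in $\R^n$, whose indices are drawn independently of $x$.
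It continues to work if their entries are rounded to $O(\log n)$ bits.
By Theorem~\ref{thm.bits}(b), every scheme that samples in this way at this precision needs $\Omega(\epsilon^{-2})$ vectors to succeed with constant probability, regardless of its table and its estimator.

\begin{thebibliography}{99}
\small

\bibitem{BCLM}
F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux, B.~Maurey,
Correlation and Brascamp--Lieb inequalities for Markov semigroups,
arXiv:0907.2858.

\bibitem{BGGW}
H.~Bennett, K.~Gajulapalli, A.~Golovnev, E.~Warton,
Output-sparse matrix multiplication using compressed sensing,
arXiv:2508.10250.

\bibitem{BCS}
P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi,
Algebraic Complexity Theory, Springer, 1997.

\bibitem{BKL}
P.~B\"urgisser, M.~Karpinski, T.~Lickteig,
On randomized algebraic test complexity,
CS-Report 8580, University of Bonn, 1992.

\bibitem{DIPW}
K.~Do~Ba, P.~Indyk, E.~Price, D.~P.~Woodruff,
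Lower bounds for sparse recovery,
arXiv:1106.0365.

\bibitem{EM}
P.~Erd\H{o}s, L.~Moser,
An extremal problem in graph theory,
J.\ Austral.\ Math.\ Soc.\ 11 (1970).

\bibitem{FS}
M.~A.~Forbes, A.~Shpilka,
On identity testing of tensors, low-rank recovery and compressed sensing,
arXiv:1111.0663.

\bibitem{FGKKM}
T.~Fuchs, D.~Gross, F.~Krahmer, R.~Kueng, D.~G.~Mixon,
Sketching with Kerdock's crayons: Fast sparsifying transforms for arbitrary linear maps,
arXiv:2105.05879.

\bibitem{GLMWZ}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, D.~Zuckerman,
Rectangles are nonnegative juntas,
SIAM J.\ Comput.\ 45 (2016).

\bibitem{HLPS}
U.~Hadar, J.~Liu, Y.~Polyanskiy, O.~Shayevitz,
Communication complexity of estimating correlations,
arXiv:1901.09100.

\bibitem{HIKP}
H.~Hassanieh, P.~Indyk, D.~Katabi, E.~Price,
Nearly optimal sparse Fourier transform,
arXiv:1201.2501.

\bibitem{IW}
P.~Indyk, T.~Wagner,
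Approximate nearest neighbors in limited space,
arXiv:1807.00112.

\bibitem{IKQS}
G.~Ivanyos, M.~Karpinski, Y.~Qiao, M.~Santha,
Generalized Wong sequences and their applications to Edmonds' problems,
J.\ Comput.\ System Sci.\ 81 (2015).

\bibitem{IS}
M.~A.~Iwen, C.~V.~Spencer,
A note on compressed sensing and the complexity of matrix multiplication,
Inform.\ Process.\ Lett.\ 109 (2009).

\bibitem{LW}
N.~Littlestone, M.~Warmuth,
Relating data compression and learnability,
manuscript, 1986.

\bibitem{Massey}
J.~L.~Massey,
Shift-register synthesis and BCH decoding,
IEEE Trans.\ Inform.\ Theory 15 (1969).

\bibitem{Meiser}
S.~Meiser,
Point location in arrangements of hyperplanes,
Inform.\ and Comput.\ 106 (1993).

\bibitem{OV}
F.~Otto, C.~Villani,
Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,
J.\ Funct.\ Anal.\ 173 (2000).

\bibitem{Winograd}
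S.~Winograd,
On the number of multiplications necessary to compute certain functions,
Comm.\ Pure Appl.\ Math.\ 23 (1970).

\end{thebibliography}

\end{document}
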